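# The Depth of Integer ReLU Networks Is #P-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function computed by a deep ReLU network with integer weights always has a rational network with two hidden layers, but it need not have an integer one. How hard is it to tell? For every fixed $K\ge2$, we show that it is $\#\mathsf P$-hard to distinguish integer networks that can be rewritten with two hidden layers from those that cannot be rewritten with $K$, at any width. Without the gap, hardness already holds for integer multiples of a maximum of pairwise minima, and on these targets a $\#\mathsf P$ oracle with polynomial advice suffices. For every prime $q$, the gap problem is $\mathsf{Mod}_q\mathsf P$-hard with only $q^K+1$ inputs, even if the new network may use every denominator prime to $q$. The main tool is a polynomial-size integer network that differs from $A\cdot\max(x_1,\dots,x_n)$ by an integer two-layer function, where $A$ is a prescribed sum of exponentially many terms. For rational weights the decision is trivial, but certification is not: over $\mathbf{VTC}^0$, the certified two-layer collapse of Myrisiotis is equivalent to the totality of exponentiation.

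## 1. Introduction

A claim about the depth of a function has two kinds of witness. An upper bound is witnessed by a shallow network, and a lower bound by a procedure that exposes an error in each shallow candidate. Myrisiotis [Myr26] supplies both for $\mathrm{MAX}_n(x)=\max_i x_i$, with proofs in the weak theory $\mathbf{VTC}^0$. For this target and integer weights, one knows in advance which witness to seek, since $K$ hidden layers suffice exactly when $n\le2^K$ [HHL23]. We ask what it costs to make this choice when the target is itself given as a network.

For a subring $R\subseteq\mathbb Q$, let $\operatorname{depth}_R(f)$ be the least number of hidden layers of a ReLU network that computes $f$ with nonbias weights in $R$. Widths and real biases are unrestricted. For a prime $q$, let $\mathbb Z_{(q)}$ be the ring of fractions whose reduced denominators are prime to $q$.

Over $\mathbb Q$ there is nothing to decide for $K\ge2$, because two hidden layers always suffice [BHRSY26, TR26, Zim26]. Over smaller rings a modular obstruction appears [AHM25]. Equivalence of two networks can be tested in $\mathsf{coNP}$, so one might expect depth minimization to lie in the polynomial hierarchy, as circuit minimization does. We show that it is hard for counting instead.

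### 1.1. Our Results

Let $\mathsf{Gap}_{K,R}$ be the following promise problem. Given a bias-free integer network computing $f$, decide whether $\operatorname{depth}_{\mathbb Z}(f)\le2$ or $\operatorname{depth}_R(f)>K$. Table 1 lists the results.

**Table 1.** The main results; the depth bound $K\ge2$ is fixed.

| Setting | Guarantee |
|---|---|
| Integer or fixed-base weights | The gap problem is $\#\mathsf P$-hard (Theorem 6.2). |
| Weights in $\mathbb Z_{(q)}$, with $q^K+1$ inputs | The gap problem is $\mathsf{Mod}_q\mathsf P$-hard (Theorem 6.3). |
| Multiples of min-max circuits | Deciding integer depth at most $K$ is $\#\mathsf P$-hard and in $\mathsf P^{\#\mathsf P}/\mathsf{poly}$ (Theorem 3.2). |
| Rational weights | The certified collapse is equivalent to exponentiation (Theorem 7.2). |

*Hardness of approximation.* The main theorem covers integer weights, and also binary or decimal fractions of any precision.

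**Theorem 1.1** (Informal; restated as Theorem 6.2). *For fixed $K\ge2$ and $\beta\ge1$, the problem $\mathsf{Gap}_{K,\mathbb Z[1/\beta]}$ is $\#\mathsf P$-hard. In particular, approximating the minimum integer depth within any constant factor is $\#\mathsf P$-hard.*

*A fixed number of inputs.* One missing prime already makes the problem hard in a fixed dimension.

**Theorem 1.2** (Informal; restated as Theorem 6.3). *For every prime $q$ and $K\ge2$, the problem $\mathsf{Gap}_{K,\mathbb Z_{(q)}}$ is $\mathsf{Mod}_q\mathsf P$-hard on $q^K+1$ inputs. Hence depth minimization over every proper subring of $\mathbb Q$ is hard for a modular counting class.*

For example, it is $\mathsf{Mod}_3\mathsf P$-hard to decide whether a network with ten inputs has a two-layer equivalent with dyadic weights. Unless the polynomial hierarchy collapses, neither true depth upper bounds nor true depth lower bounds always have short proofs (Corollary 6.4).

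*Simple targets.* Without the gap, the given network need not be deep.

**Theorem 1.3** (Informal; restated as Theorem 3.2). *Deciding whether $D\cdot\max_{ij\in E}\min(x_i,x_j)$ has integer depth at most $K$, given an integer $D$ and an edge set $E$, is $\#\mathsf P$-hard and lies in $\mathsf P^{\#\mathsf P}/\mathsf{poly}$.*

*Rational weights.* Open Problem 2 of [Myr26] asks whether a theory without exponentiation can prove that every $\mathrm{MAX}_n$ has a certified two-layer rational network. The answer is no for every theory containing $\mathbf{VTC}^0$.

**Theorem 1.4** (Informal; restated as Theorem 7.2). *Over $\mathbf{VTC}^0$, this statement is equivalent to the totality of exponentiation.*

### 1.2. Our Techniques

*Depth as a divisibility test.* Shallow integer functions form a group. Modulo this group, $\mathrm{MAX}_n$ has finite order, and every small prime divides that order. The depth of $A\cdot\mathrm{MAX}_n$ therefore reveals divisors of $A$. The difficulty is to present this function when $A$ is too hard to compute.

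*One prime at a time.* A min-max circuit is an integer combination of minima, and its top coefficient can be a count. At the first arity where a prime obstructs, a multiplier removes all lower terms. This proves Theorem 1.3. It gives no approximation hardness, since its negative instances have depth $K+1$, and it gives nothing in fixed dimension.

*Summing errors.* For the other hardness results we use exponentially many two-layer integer networks $N_u$, each of which attempts to compute the maximum. For $n\ge5$ they all fail, but at any one input at most $n^3$ of them are wrong. Thus the sum
$$
f=\sum_u c(u)\,(\mathrm{MAX}_n-N_u)
$$
has few nonzero terms at each point. Modulo two-layer functions, it equals $\big(\sum_u c(u)\big)\mathrm{MAX}_n$.

We compute $f$ exactly by a small deep network. Such a network is continuous, so it cannot simply list the indices $u$ that are wrong. We store each index as a bit string multiplied by a real amplitude, which vanishes wherever the index changes. The errors are then computed through a shortest-path formula that respects truncation to this amplitude.

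### 1.3. Other Related Work

*Arithmetic of depth.* We use the lower bound of Averkov, Hojny and Merkert [AHM25], which extends [HHL23], as a black box. Tallavarjula and Rastegar [TR26] and Cheng [Che26] study the least multiple of $\mathrm{MAX}_n$ that has two integer layers. The group-theoretic viewpoint above follows their work.

*Network minimization.* Wurm [Wur24] and Lee [Lee26] study the complexity of minimizing the number of neurons, and Lee proves $\mathsf{NP}$-hardness for two hidden layers. Our problem places no bound on that number.

*Borrowed ingredients.* Switching off a neuron by heavily weighted violations is the device of Safran, Reichman and Valiant [SRV24]. The hull path of Section 4 is the parametric simplex path of Gass and Saaty [GS55]. Bit extraction by piecewise-linear networks is classical [SS95], as is recovering a count from its residues [KT96]. The graph gadget in Section 3 is from [RS13]. The restriction to three inputs in Section 7 follows Safran [Saf26] and Mukherjee and Basu [MB17].

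### 1.4. Discussion

Our matching upper bound covers only multiples of min-max circuits, and it uses advice. The two-layer networks that we obtain for positive instances are exponentially wide. Theorem 1.4 rests on the length of the certificates defined in [Myr26], and it gives no superpolynomial lower bound on the size of the networks themselves.

### 1.5. Open Problems

The inputs in Theorem 1.3 have logarithmic depth, whereas those in Theorem 1.1 have polynomial depth.

**Open Problem 1.** Does constant-factor approximation remain $\#\mathsf P$-hard for input networks of logarithmic depth?

### AI Disclosure

This paper, including its proofs, was produced by the AI system Claude.

### 1.6. Paper Organization

Section 2 fixes conventions, and Section 3 treats min-max circuits. Sections 4 and 5 construct the networks $N_u$ and sum their errors. Section 6 derives hardness with a gap, and Section 7 treats rational weights.

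## 2. Preliminaries

Write $t^+=\max(t,0)$. Let $\mathcal V_K$ be the set of functions computed by bias-free integer networks with at most $K$ hidden layers, the number of inputs being clear from context. Since $t=t^+-(-t)^+$, this is an additive group that contains the integer linear forms. It is closed under integer linear substitutions.

A positively homogeneous $f$ has $\operatorname{depth}_{\mathbb Z}(f)\le K$ exactly when $f\in\mathcal V_K$. Indeed, deleting the biases of a network $N$ gives the function $\lim_{t\to\infty}N(tx)/t$.

Size means encoding length. A straight-line program of integer linear combinations, minima and maxima converts in polynomial time into a bias-free integer network. We describe deep networks by such programs.

**Fact 2.1** ([AHM25, Theorem 2]). *If $q$ is prime and $n>q^K$, then $\operatorname{depth}_{\mathbb Z_{(q)}}(\mathrm{MAX}_n)>K$.*

The cited theorem concerns $\max(0,x_1,\dots,x_{n-1})$ and weights in $\mathbb Z[1/\beta]$ with $q\nmid\beta$. To obtain our form, set $x_n=0$ and let $\beta$ be the product of the denominators.

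**Fact 2.2** ([TR26, Proposition 17]; see [Che26, Section 1.1]). *For every $n\ge1$, we have $(n-1)!\,\mathrm{MAX}_n\in\mathcal V_2$.*

For a Boolean circuit $c$ mapping $u\in\{0,\dots,2^\ell-1\}$ to a signed binary integer, put $\Sigma(c)=\sum_u c(u)$. Computing $\Sigma(c)$ for $0/1$-valued $c$ is $\#\mathsf P$-complete. Deciding $\Sigma(c)=0$ is $\mathsf{C_=P}$-complete. For a prime $q$, the class $\mathsf{Mod}_q\mathsf P$ is closed under complement, and deciding $q\mid\Sigma(c)$ is complete for it. We write $\oplus\mathsf P=\mathsf{Mod}_2\mathsf P$.

Given $c$, binary integers $r,D$ and a unary exponent $e$, one constructs in polynomial time circuits with sums $\Sigma(c)+r$ and $D\,\Sigma(c)^e$ [FFK94]. The first changes $c(0)$, and the second is $D\,c(u_1)\cdots c(u_e)$.

## 3. Targets Built from Minima and Maxima

Fix $K\ge2$. Let $E_n$ be the least positive integer with $E_n\mathrm{MAX}_n\in\mathcal V_K$. Then $A\cdot\mathrm{MAX}_n\in\mathcal V_K$ exactly when $E_n\mid A$. Facts 2.2 and 2.1 give
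$$
E_n\mid(n-1)!,\qquad q\mid E_n\ \text{ for every prime } q \text{ with } q^K<n. \tag{1}
$$

Put $\mathrm{MIN}_S(x)=\min_{i\in S}x_i=-\max_{i\in S}(-x_i)$. Thus $A\cdot\mathrm{MIN}_S\in\mathcal V_K$ exactly when $E_{|S|}\mid A$. A *min-max circuit* applies minimum and maximum gates to the variables $x_1,\dots,x_n$.

**Lemma 3.1** (Depth from coefficients). *Let $f$ be an integer multiple of a min-max circuit, and put $c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\mathbf 1_T)$. Then $f\in\mathcal V_K$ if and only if $E_{|S|}\mid c_S$ for every nonempty $S$.*

*Proof.* We have $f=\sum_{S\ne\varnothing}c_S\mathrm{MIN}_S$. Indeed, the two sides agree on $\{0,1\}^n$ by Möbius inversion. Both are linear on each cone $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$, and this cone contains a basis of $0/1$ vectors. Sufficiency follows.

For necessity, let $\partial_i g(x)$ be the one-sided derivative of $g$ at $-e_i$ in direction $x$. This is a face operator, as used in [Zim26, Che26]. We have $\partial_i(g^+)=\partial_i g$, $(\partial_i g)^+$ or $0$, according as $g(-e_i)$ is positive, zero or negative. Hence $\partial_i$ maps $\mathcal V_K$ into itself.

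The operator $\partial_i$ fixes linear forms. It fixes $\mathrm{MIN}_T$ when $i\notin T$, and sends it to $x_i$ when $i\in T$. Therefore $\prod_{i\notin S}\partial_i\prod_{i\in S}(1-\partial_i)$ sends $f$ to $c_S\mathrm{MIN}_S$ plus an integer linear form. So $f\in\mathcal V_K$ implies $c_S\mathrm{MIN}_S\in\mathcal V_K$. ∎

For a graph $G$ with at least one edge, put $f_G(x)=\max_{ij\in E(G)}\min(x_i,x_j)$.

**Theorem 3.2** (Restatement of Theorem 1.3). *Deciding whether $Df_G\in\mathcal V_K$, given a binary integer $D$ and a graph $G$, is $\#\mathsf P$-hard under polynomial-time Turing reductions. For all integer multiples of min-max circuits, membership in $\mathcal V_K$ is decidable in $\mathsf P^{\#\mathsf P}/\mathsf{poly}$.*

*Proof.* Let $I(G)$ be the sum of $(-1)^{|T|}$ over the independent sets $T$ of $G$. Since $f_G(\mathbf 1_T)$ is zero on independent sets and one elsewhere, the coefficient of the full vertex set in $f_G$ is $\pm I(G)$. The invariant $I$ is multiplicative on disjoint unions. It equals $-1$ on every star with at least two vertices.

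*Encoding a count.* Given a CNF, take one triangle for each variable, consisting of its two literals and a dummy. Add one vertex for each clause, adjacent to the literals of that clause. In the sum defining $I$, choosing a dummy cancels choosing no vertex of its triangle. The remaining choices are truth assignments. An unsatisfied clause contributes a factor $1-1=0$, and a satisfied clause contributes one. Hence $I$ is, up to sign, the number of satisfying assignments.

Let $\varphi$ be a CNF of length $m$ with $A$ satisfying assignments. For $0\le r<2^m$, a parsimonious reduction and this gadget give a graph $H_r$ with $I(H_r)=\pm(A+r)$ and at most $h=\operatorname{poly}(m)$ vertices. We determine $A$ modulo each of the first $m+1$ primes $q>2h$, which determines $A$. These primes are polynomially bounded, so we may assume $q<2^m$.

*Isolating a prime.* Let $n_q$ be the least $n$ with $q\mid E_n$. By (1), we have $q<n_q\le q^K+1$. Let $D$ be the largest divisor of $(q^K)!$ prime to $q$. Then $E_n\mid D$ for $n<n_q$, whereas $E_{n_q}\nmid D$. By Lemma 3.1, querying $Df_G$ for stars with $2,3,\dots$ vertices gives the first negative answer at $n_q$ vertices. This finds $n_q$.

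Let $e$ be the exponent of $q$ in $(n_q-1)!$. Then $1\le e\le(n_q-1)/(q-1)$, so $eh\le(n_q-1)/2\le n_q-2$. For $r<q$, let $G_r$ consist of $e$ copies of $H_r$ and one star, with $n_q$ vertices in total. By Lemma 3.1 and (1),
$$
Df_{G_r}\in\mathcal V_K\iff E_{n_q}\mid D(A+r)^e\iff q\mid A+r.
$$
These $q$ queries determine $A$ modulo $q$.

*The upper bound.* Take $E_1,\dots,E_n$ as advice; by (1), it has polynomial length. For each $k$, call a $k$-set $S$ bad if $E_k\nmid c_S$. If a bad $k$-set exists, a random affine subspace of $\mathbb F_2^n$ of random dimension contains exactly one, with probability $\Omega(1/n)$ [VV86]. A $\#\mathsf P$ oracle computes the sum of $c_S$ over the $k$-sets in that subspace. Modulo $E_k$, this sum is zero if none is bad and nonzero if exactly one is bad. Repeat the test polynomially many times, and add to the advice random bits that work for all inputs of the given length. ∎

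## 4. Shallow Networks with Separated Errors

Fix $n\ge3$ and $\ell\ge1$, and put $L=2^{\ell+1}$ and $M=4nL^2$. For $s\in[0,L]$, the numbers $t_i(s)=is+i^2$ increase strictly with $i$. We view an input $x$ as the planar points $P_i(s)=(t_i(s),x_i)$.

A *triple* is an index triple $(i,j,k)$ with $i<j$ and $k\ne i,j$. Define
$$
\delta_{ijk}(s)=(j-i)(s+i+j)(x_k-x_i)-(k-i)(s+i+k)(x_j-x_i).
$$
This is $t_j(s)-t_i(s)$ times the signed height of $P_k(s)$ above the line through $P_i(s)$ and $P_j(s)$. It is affine in $s$, and for integer $s$ it is an integer linear form in $x$.

For $0\le u<2^\ell$, put
$$
g_{ij}=x_j-x_i,\qquad v^u_{ij}=M\sum_{k\ne i,j}\big(\delta_{ijk}(2u)^++\delta_{ijk}(2u+1)^+\big),
$$
$$
N_u(x)=x_1+\sum_{i<j}(g_{ij}-v^u_{ij})^+,\qquad \mathrm{err}_u=\mathrm{MAX}_n-N_u.
$$
Thus $N_u\in\mathcal V_2$. A triple *crosses at $u$* if $\delta_{ijk}(2u)\,\delta_{ijk}(2u+1)<0$. At a given input, each triple crosses at no more than one $u$.

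**Lemma 4.1** (The error as a shortest path). *At every real input,*
$$
\mathrm{err}_u=\min_{1=i_0<\dots<i_h\le n}\Big(\mathrm{MAX}_n(x)-x_{i_h}+\sum_{r=1}^h\min\big(g^+_{i_{r-1}i_r},\,v^u_{i_{r-1}i_r}\big)\Big), \tag{2}
$$
*where $h=0$ is allowed. Moreover,*
$$
0\le\mathrm{err}_u\le M\sum_{(i,j,k)\text{ crossing at }u}|\delta_{ijk}(2u+1)|. \tag{3}
$$

*Proof.* Put $s_*=2u+\frac12$, and consider the upper convex hull of the points $P_i(s_*)$. Its edges of positive slope form a possibly empty path from $P_1(s_*)$ to a highest point. Call it the rising path. We claim that $g_{ij}>v^u_{ij}$ only on edges of this path.

For $\delta=\delta_{ijk}$, direct expansion gives
$$
(s+1+i+j)\,\delta(s)-(s+i+j)\,\delta(s+1)=-(k-i)(k-j)\,g_{ij}.
$$
At $s=2u$, it follows that
$$
|g_{ij}|\le(2L+4n)\max\big(|\delta(2u)|,|\delta(2u+1)|\big).
$$
Suppose that $\delta(s_*)\ge0$, that is, $\delta(2u)+\delta(2u+1)\ge0$. Then the displayed maximum is at most $\delta(2u)^++\delta(2u+1)^+$. Since $M\ge2L+4n$, we get $v^u_{ij}\ge|g_{ij}|$.

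Consequently, $g_{ij}>v^u_{ij}$ forces every other point to lie strictly below the line through $P_i(s_*)$ and $P_j(s_*)$. It also forces $g_{ij}>0$. This proves the claim.

For $v\ge0$, we have $\min(g^+,v)=g^+-(g-v)^+$. Along any path in (2), the terms $g^+$ sum to at least $x_{i_h}-x_1$, and the terms $(g-v)^+$ sum to at most $N_u(x)-x_1$. Hence the cost of the path is at least $\mathrm{err}_u$. On the rising path both estimates are equalities, by the claim. This proves (2), and with it $\mathrm{err}_u\ge0$.

The rising path ends at a maximum coordinate, so $\mathrm{err}_u$ is at most the sum of $v^u_{ij}$ over its edges. On such an edge, $\delta_{ijk}(2u)+\delta_{ijk}(2u+1)\le0$ for every $k$. If one of these two values is positive, the other is negative and at least as large in magnitude. The triple then crosses at $u$ and contributes at most $M|\delta_{ijk}(2u+1)|$. Otherwise it contributes zero. This proves (3). ∎

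## 5. Summing the Errors

### 5.1. Registers

A *register* is a tuple $(a,ab_1,\dots,ab_w)$ with a real *amplitude* $a\ge0$ and a *content* $b\in\{0,1\}^w$. Contents encode integers or integer vectors in two's complement. The zero tuple is a register with every content.

Multiplying a register by a positive integer scales its amplitude and keeps its content. The sum of two registers is a register if at least one of them is zero.

**Lemma 5.1** (Computing on registers). *For every Boolean circuit $C$, one constructs in polynomial time a bias-free integer network with the following behavior. It receives registers with amplitudes $a,a'$ and contents $b,b'$, and a real $\tau$ with $0\le\tau\le\min(a,a')$. It returns the register with amplitude $\tau$ and content $C(b,b')$. If this content encodes an integer $z$, it also returns $\tau z$.*

*Proof.* We have $\min(\tau,ab_i)=\tau b_i$, and likewise for $b'$. On the values $\{0,\tau\}$, conjunction is the minimum and negation is $y\mapsto\tau-y$. Evaluate $C$ gate by gate. The number $\tau z$ is an integer linear combination of the scaled output bits. ∎

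The two input registers may coincide.

Consider the square $|\alpha|+|\gamma|=L$ in the plane. Call two lattice points on it *neighbors* if they are consecutive along the square.

**Lemma 5.2** (Reading a direction). *One constructs in time polynomial in $\ell$ a bias-free integer network that maps each $p\in\mathbb R^2$ to two registers, with amplitudes $a_0,a_1$ and neighboring contents $\rho_0,\rho_1$, such that*
$$
Lp=a_0\rho_0+a_1\rho_1. \tag{4}
$$

*Proof.* Form the first register by adding the register with amplitude $p_1^+$ and content $(L,0)$ to the register with amplitude $(-p_1)^+$ and content $(-L,0)$. Form the second from $p_2$ and $(0,\pm L)$ in the same way. Then (4) holds, and the contents are the endpoints of a side of the square, $L$ lattice steps apart.

Suppose that (4) holds with contents on one side, an even number of steps apart. Put $\mu=\min(a_0,a_1)$, so that
$$
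Lp=2\mu\,\frac{\rho_0+\rho_1}{2}+(a_0-\mu)\rho_0+(a_1-\mu)\rho_1.
$$
Lemma 5.1, followed by doubling, gives a register with amplitude $2\mu$ and content $(\rho_0+\rho_1)/2$. It also gives registers with amplitude $a_i-\mu$ and content $\rho_i$, for $i=0,1$. At least one of these two is zero, so their sum is a register with content $\rho_0$ or $\rho_1$.

The midpoint register and this sum satisfy (4), and their contents are half as far apart. After $\ell+1$ rounds the contents are neighbors. ∎

### 5.2. The Summation Network

**Theorem 5.3** (A count as a multiplier). *Given $n\ge3$ in unary and a circuit $c$, one constructs in polynomial time a bias-free integer network computing a function $f$ with*
$$
f-\Sigma(c)\,\mathrm{MAX}_n\in\mathcal V_2.
$$

*Proof.* We compute $f=\sum_u c(u)\,\mathrm{err}_u$. This suffices, because the required difference is then $-\sum_u c(u)N_u$.

*Decoding the triples.* For integers $0\le s,z\le L$, put
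$$
\lambda_s(\alpha,\gamma)=(L-s)\alpha+s\gamma,\qquad w_z=(z,\,z-L).
$$
Then $\lambda_s(w_z)=L(z-s)$. On the square, $\lambda_s$ vanishes only at the lattice points $\pm w_s$. It therefore never has strictly opposite signs at neighbors.

For each triple, write $\delta=\delta_{ijk}$ and apply Lemma 5.2 to $p=(\delta(0),\delta(L))$. Since $\delta$ is affine, $L\delta(s)=\lambda_s(p)$. By (4) and the preceding sign property,
$$
M\,\delta(s)^+=a_0\cdot4n\lambda_s(\rho_0)^++a_1\cdot4n\lambda_s(\rho_1)^+. \tag{5}
$$

List the registers obtained from all triples as $R_1,\dots,R_J$, where $J\le n^3$. From now on, $a_r$ and $\rho_r$ denote the amplitude and content of $R_r$. Define the *address* $u_r$ to be $u$ if $\rho_r=\pm w_{2u}$ with $0\le u<2^\ell$, and zero otherwise. A polynomial-size circuit computes $u_r$ from $\rho_r$.

*Every error has an address.* Suppose that a triple crosses at $u$. Write its vector as $p=\xi w_{2u}+\zeta w_{2u+1}$. Applying $\lambda_{2u}$ and $\lambda_{2u+1}$ gives $\delta(2u)=\zeta$ and $\delta(2u+1)=-\xi$. Hence $\xi\zeta>0$.

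Thus $p$ is interior to the cone spanned by the neighbors $w_{2u},w_{2u+1}$, or to its negative. It lies in no other cone spanned by neighbors, so (4) determines both registers. One of them has address $u$ and amplitude $L|\xi|=L|\delta(2u+1)|$. With $B=Mn^3$, inequality (3) now gives
$$
\mathrm{err}_u\le\max\{Ba_r:u_r=u\}. \tag{6}
$$
Here and below, an empty maximum is zero.

*Truncated errors.* For each $r$, we compute
$$
\eta_r=\min(\mathrm{err}_{u_r},Ba_r).
$$
Put $\theta=Ba_r$, and write $[y]=\min(y,\theta)$. For $y,y'\ge0$,
$$
[y+y']=\big[[y]+[y']\big],\qquad[\min(y,y')]=\min([y],[y']). \tag{7}
$$

Formula (2) at $u=u_r$ is evaluated by the recursion
$$
d_1=0,\qquad d_j=\min_{i<j}\big(d_i+\min(g_{ij}^+,v^u_{ij})\big),\qquad \mathrm{err}_u=\min_j\big(d_j+\mathrm{MAX}_n(x)-x_j\big).
$$
Together with (5), this obtains $\mathrm{err}_{u_r}$ by polynomially many additions and minima from three kinds of nonnegative quantities. These are $g_{ij}^+$, $\mathrm{MAX}_n(x)-x_j$, and products $a_{r'}z$, where $z=4n\lambda_s(\rho_{r'})^+$ and $s\in\{2u_r,2u_r+1\}$. The pattern of operations does not depend on $u_r$. By (7), it suffices to compute the truncations of these quantities.

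The first two kinds are computed directly. For the third, $z$ is a nonnegative integer, so
$$
[a_{r'}z]=[\tau z],\qquad\text{where }\tau=\min(a_{r'},\theta).
$$
A polynomial-size circuit computes $z$ from $\rho_r$ and $\rho_{r'}$. Lemma 5.1, applied to $BR_r$ and $R_{r'}$, therefore gives $\tau z$. This computes $\eta_r$, and (6) yields
$$
\mathrm{err}_u=\max\{\eta_r:u_r=u\}\qquad\text{for every }u. \tag{8}
$$

*Repeated addresses.* For $r'<r$, let $\eta_{rr'}$ be $\min(\eta_r,\eta_{r'})$ if $u_r=u_{r'}$, and zero otherwise. Lemma 5.1 computes it from $BR_r$ and $BR_{r'}$, with $\tau=\min(\eta_r,\eta_{r'})$. Put
$$
\sigma_r=\eta_r-\max_{r'<r}\eta_{rr'}=\Big(\eta_r-\max\{\eta_{r'}:r'<r,\ u_{r'}=u_r\}\Big)^+.
$$
Among the registers with address $u$, the numbers $\sigma_r$ are the increments of the running maximum of the $\eta_r$. By (8), they sum to $\mathrm{err}_u$. Hence
$$
f=\sum_{r=1}^J c(u_r)\,\sigma_r.
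$$
Since $0\le\sigma_r\le Ba_r$, Lemma 5.1 computes each summand from $BR_r$ and the circuit $c$. Every step is exact at every real input, and there are polynomially many steps. ∎

## 6. Hardness with a Gap

We first turn Theorem 5.3 into a test for one prime.

**Lemma 6.1** (Testing a divisor). *Let $q$ be prime, $K\ge2$ and $n>q^K$.*

*(a) If $A$ is an integer with $q\nmid A$ and $f-A\cdot\mathrm{MAX}_n\in\mathcal V_2$, then $\operatorname{depth}_{\mathbb Z_{(q)}}(f)>K$.*

*(b) Given $c$, one constructs in time polynomial in $n$ and the size of $c$ a bias-free integer network on $n$ inputs whose function $f$ has the following property. If $q\mid\Sigma(c)$, then $f\in\mathcal V_2$. Otherwise, $\operatorname{depth}_{\mathbb Z_{(q)}}(f)>K$.*

*Proof.* For (a), suppose that $f$ has a network over $\mathbb Z_{(q)}$ with at most $K$ hidden layers. Subtract the two-layer function $f-A\cdot\mathrm{MAX}_n$ and divide the output by the unit $A$. The result contradicts Fact 2.1.

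For (b), write $(n-1)!=q^eD$ with $q\nmid D$, so that $e<n$. Apply Theorem 5.3 to a circuit with sum $A=D\,\Sigma(c)^n$. If $q\mid\Sigma(c)$, then $(n-1)!\mid A$, and Fact 2.2 gives $f\in\mathcal V_2$. Otherwise $q\nmid A$, and (a) applies. ∎

**Theorem 6.2** (Restatement of Theorem 1.1). *Fix integers $K\ge2$ and $\beta\ge1$. The problem $\mathsf{Gap}_{K,\mathbb Z[1/\beta]}$ is $\mathsf{C_=P}$-hard under polynomial-time many-one reductions. It is $\#\mathsf P$-hard under nonadaptive polynomial-time Turing reductions whose queries all satisfy the promise.*

*Proof.* Given $c$, choose a polynomially bounded $m\ge1$ with $|\Sigma(c)|<2^m$. Let $q_1<\dots<q_m$ be the first $m$ primes that do not divide $\beta$, and put $n=q_m^K+1$. Then $n$ is polynomially bounded, and $\mathbb Z[1/\beta]\subseteq\mathbb Z_{(q_i)}$ for every $i$.

Let $f$ be given by Theorem 5.3. If $\Sigma(c)=0$, then $f\in\mathcal V_2$. Otherwise some $q_i$ does not divide $\Sigma(c)$, because $q_1\cdots q_m\ge2^m$. Lemma 6.1(a) then gives $\operatorname{depth}_{\mathbb Z[1/\beta]}(f)>K$. This proves the first assertion, without using Fact 2.2.

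For the second, let $c$ be $0/1$-valued. For every $i$ and every $0\le r<q_i$, Lemma 6.1(b) gives a query that decides whether $q_i\mid\Sigma(c)+r$. The answers determine $\Sigma(c)$ by the Chinese remainder theorem. ∎

An approximation of the integer depth within a factor $C\ge1$ solves $\mathsf{Gap}_{K,\mathbb Z}$ for $K\ge2C^2$. This gives the last sentence of Theorem 1.1.

**Theorem 6.3** (Restatement of Theorem 1.2). *Fix $K\ge2$. The following hold under polynomial-time many-one reductions.*

*(a) For every prime $q$, the problem $\mathsf{Gap}_{K,\mathbb Z_{(q)}}$ is $\mathsf{Mod}_q\mathsf P$-hard on $q^K+1$ inputs.*

*(b) For every proper subring $R$ of $\mathbb Q$, there is a prime $q$ such that deciding $\operatorname{depth}_R(f)\le K$ is $\mathsf{Mod}_q\mathsf P$-hard.*

*Proof.* Part (a) is Lemma 6.1(b) with $n=q^K+1$. For (b), some prime $q$ has $1/q\notin R$. A reduced fraction in $R$ with denominator divisible by $q$ would put $1/q$ in $R$, by Bézout's identity. Hence $\mathbb Z\subseteq R\subseteq\mathbb Z_{(q)}$, and (a) applies. ∎

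Lemma 6.1(b) also allows $K$ to grow with $n$. At $q=2$, it makes it $\oplus\mathsf P$-hard to distinguish integer depth at most two from integer depth at least $\lceil\log_2n\rceil$, on networks whose size is polynomial in $n$.

**Corollary 6.4** (No short witnesses on either side). *Consider bias-free integer networks with five inputs. Unless the polynomial hierarchy collapses, neither the true statements $\operatorname{depth}_{\mathbb Z}(f)\le2$ nor the true statements $\operatorname{depth}_{\mathbb Z}(f)>2$ all have polynomial-size proofs in a sound, polynomial-time checkable system.*

*Proof.* Either system would give $\oplus\mathsf P\subseteq\mathsf{NP}$, by Theorem 6.3(a) and closure of $\oplus\mathsf P$ under complement. Toda's inclusion $\mathsf{PH}\subseteq\mathsf{BP}\cdot\oplus\mathsf P$ [Tod91] would then give $\mathsf{PH}\subseteq\mathsf{BP}\cdot\mathsf{NP}\subseteq\Pi_2^p$. ∎

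## 7. Rational Weights and Exponentiation

A *cone certificate* $d$ for a bias-free two-layer rational network $Q$ is a tree of hyperplane splits [Myr26, Appendix B.1]. Each leaf stores a sign for every hidden neuron, together with multipliers that justify these signs and the output. The predicate $\mathsf{CC}(b,Q,d)$ says that the checker accepts $d$ for $Q$ on $b$ inputs.

Let $\mathrm{Col}$ be the conclusion of [Myr26, Corollary E.2]. It asserts in particular that every $b\ge2$ has $Q,d$ with $\mathsf{CC}(b,Q,d)$. Let $\mathrm{Exp}$ assert that every number $m$ has a number $t$ with $2^m\le t$, where the two sides are compared as binary integers.

We work in the conservative extension $\mathbf T$ of $\mathbf{VTC}^0$ by $\mathsf{FTC}^0$ functions. It proves the ordered-field laws for coded rationals and the recurrences for iterated sums and products. It also proves induction and minimization for bounded formulas without string quantifiers [Myr26, Section 8], and the pigeonhole principle [CN10, Chapter IX].

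**Fact 7.1** ([Myr26, Corollary E.2, and Lemma B.1 with its proof]). *The theory $\mathbf{VTC}^0+\mathrm{Exp}$ proves $\mathrm{Col}$. Under the assumption $\mathsf{CC}(b,Q,d)$, the theory $\mathbf T$ proves the following for every rational $x$. First, $Q(x)=\mathrm{MAX}_b(x)$. Second, an $\mathsf{FTC}^0$ function selects a leaf $\nu(x)<|d|$ whose stored signs all hold weakly at $x$.*

**Theorem 7.2** (Restatement of Theorem 1.4). *The theory $\mathbf{VTC}^0$ proves $\mathrm{Col}\leftrightarrow\mathrm{Exp}$.*

*Proof.* By Fact 7.1 and conservativity, it suffices to prove in $\mathbf T$ that $\mathsf{CC}(3m,Q,d)$ implies $2^m\le|d|$, for $m\ge1$. Divide the inputs into disjoint three-element blocks $T_0,\dots,T_{m-1}$.

*Each block supports a nonzero first-layer row.* Suppose that a block $T$ supports none. Clear the denominators of the first weight matrix, and let the integer $W\ge2$ exceed the magnitudes of the resulting entries. Put $z_k=0$ for $k\in T$ and $z_k=-W^k$ otherwise. Every nonzero row $a$ then has $a\cdot z\ne0$. Indeed, its last nonzero entry outside $T$ dominates, because induction proves $(W-1)\sum_{k<h}W^k<W^h$.

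Let $g_j$ be the linear form obtained for the $j$th second-layer preactivation by fixing the first-layer signs at $z$. Let $e,e'$ be two unit vectors supported in $T$, and let $y$ range over $e$, $e'$ and $e+e'$. Choose a rational $\epsilon>0$ such that $\epsilon|a\cdot y|\le|a\cdot z|$ for every first-layer row $a$, and $\epsilon|g_j(y)|\le|g_j(z)|$ whenever $g_j(z)\ne0$. A minimum over an explicit list supplies it.

The second-layer preactivations at $z\pm\epsilon y$ are $g_j(z)\pm\epsilon g_j(y)$. The difference of their rectified values is $\kappa_j\epsilon g_j(y)$, where $\kappa_j$ is $2$, $1$ or $0$ according as $g_j(z)$ is positive, zero or negative. Hence
$$
\Delta(y)=Q(z+\epsilon y)-Q(z-\epsilon y)
$$
satisfies $\Delta(e+e')=\Delta(e)+\Delta(e')$. But $Q$ computes the maximum and the third coordinate of $T$ stays zero, so all three values of $\Delta$ equal $\epsilon$. This is a contradiction.

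*Counting leaves.* For each $r<m$, select by minimization a nonzero row $a_r$ supported in $T_r$, and a coordinate $k_r$ at which it is nonzero. For a number $v\le|d|$, let $x(v)$ have coordinate $k_r$ equal to $1$ or $-1$ according to bit $r$ of $v$, for every $r<m$. Set its other coordinates to zero.

Suppose that $|d|<2^m$. Distinct $v,v'\le|d|$ then differ in some bit $r<m$. The row $a_r$ has strictly opposite signs at $x(v)$ and $x(v')$, so these points select different leaves. Thus $v\mapsto\nu(x(v))$ injects $|d|+1$ numbers into $|d|$ numbers, contrary to the pigeonhole principle. ∎

The bound $|d|\ge2^m$ also holds in the standard model. A proof of $\mathrm{Col}$ in a sound polynomial-bounded theory would give pairs $(Q,d)$ of polynomial length, by the Parikh argument of [Myr26, Appendix E.4]. Hence no such theory proves $\mathrm{Col}$, whether or not it contains $\mathbf{VTC}^0$.
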